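\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage,framed}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hu}{\hat{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{A Short Proof of Global Linear Convergence of the PAPC Method
under Pointwise Quadratic Supportability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luke and Shefi \cite{LS} proved that the Proximal Alternating
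Predictor-Corrector (PAPC) method converges Q-linearly in a weighted seminorm,
from any starting point, if the smooth term is pointwise quadratically
supportable and the coupling matrix is injective. We give a short proof of this
theorem. After one step of the method the square of the coupling term cancels in
that seminorm, and completing a square then separates the primal error from the
dual error. Each of the two contracts by itself. The argument uses no earlier
result on PAPC, gives a smaller contraction factor, and extends to gradients that
are Lipschitz only on bounded sets.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C25, 65K05; Secondary 49M29, 90C47.}

\section{Introduction}

The PAPC method of Drori, Sabach and Teboulle \cite{DST}, found independently in
\cite{LV,CHZ13}, minimizes $f(x)+g(\A^Tx)$ for convex $f$ and $g$ using only
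$\nabla f$, a proximal map, and products with $\A$ and $\A^T$. The main theorem of
Luke and Shefi \cite[Theorem~3.1]{LS} says that every step reduces the
primal-dual error by a fixed, explicit factor. The error is measured in a
seminorm $\|\cdot\|_H$ attached to the method, and $f$ need not be strongly
convex.

The contribution of this note is a simpler proof. After fixing the model in
Section~\ref{s:model}, we show in Lemma~\ref{l:split} that the squared error
after a step is at most the sum of two terms. One is the squared error of an
ordinary gradient step. The other is an explicit quadratic form in the previous
dual error. A known estimate, whose two-line proof we include, bounds the first,
and an eigenvalue bounds the second. The outcome, Theorem~\ref{t:main}, is the
factor
\[
 1-\min\{\tau\mu,\ \tau\sigma\lambda_{\min}(\A^T\A)\},
\]
where $\tau,\sigma$ are the step sizes and $\mu$ is the constant of quadratic
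support. This is smaller than the factor of \cite{LS}, in the same seminorm and
for the same step sizes. Corollary~\ref{c:local} treats gradients that are
Lipschitz on bounded sets, an extension asked for in \cite[Section~2]{LS}.

One hypothesis of \cite{LS} needs care. There $\A=(A_1,\dots,A_\ell)$, each block
is assumed injective, and it is inferred that $\lambda_{\min}(\A^T\A)>0$. It is
this last property on which the theorem and its proof rely. Condat and
Richt\'arik \cite[Section~4.1]{CR} pointed out that the inference fails for more
than one block. We therefore assume $\lambda_{\min}(\A^T\A)>0$ directly, for any
number of blocks. Section~\ref{s:examples} shows that injectivity of the blocks
alone gives no linear rate, and also that our factor can be attained.

The proof in \cite{LS} imports a saddle gap inequality and a convergence theorem
from \cite{DST}. It then bounds the dual error in terms of the primal error and
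the primal increment, using cocoercivity of $\nabla f$ and Young's inequality with
a free parameter. None of these steps is needed here. The simplest earlier
arguments for a linear rate that we know, and the closest to ours, are those of
Chen, Huang and Zhang \cite[Theorem~3.7]{CHZ13} and of Condat and Richt\'arik
\cite[Theorem~2]{CR}. From \cite{CHZ13} we take the idea of writing the iteration
through the gradient step and the matrix $I-\tau\sigma\A^T\A$, and of obtaining
the rate from these two maps. Those works assume, respectively, a globally
contractive gradient step and a strongly convex $f$, and they measure the error
in a different norm. Their basic inequality does not directly give a one-step
contraction in $\|\cdot\|_H$, as we explain after Lemma~\ref{l:split}. That
lemma, which we have not seen elsewhere, replaces it and needs the expansion of
just one square.

\subsection{Notation.}
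All spaces are Euclidean. For a positive semidefinite matrix $M$ we put
$\|z\|_M^2=\ip{z}{Mz}$. If $\varphi$ is proper, lower semicontinuous (lsc) and
convex, then $\varphi^*$ is its conjugate, $\partial\varphi$ its subdifferential,
and $\prox_\sigma^\varphi(z)$ the unique $y$ with
$\sigma^{-1}(z-y)\in\partial\varphi(y)$. Subdifferentials are \emph{monotone}:
$\ip{s-s'}{y-y'}\ge0$ whenever $s\in\partial\varphi(y)$ and
$s'\in\partial\varphi(y')$. Errors $e_k\ge0$ tend to zero \emph{Q-linearly} if
$e_k\le ce_{k-1}$, and \emph{R-linearly} if $e_k\le Cc^k$, for all $k\geq1$ and
some constants $c\in(0,1)$ and $C$.

\section{The model and the algorithm}\label{s:model}

Given matrices $A_i\in\R^{n\times m_i}$, consider the problem
\begin{equation}\tag{$\mathcal P$}\label{P}
 \min_{x\in\R^n}\ f(x)+\sum_{i=1}^{\ell}g_i(A_i^Tx).
\end{equation}
Put $m=\sum_i m_i$. For $y=(y_1,\dots,y_\ell)\in\R^m$ write $g(y)=\sum_ig_i(y_i)$
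and $\A y=\sum_iA_iy_i$.

\begin{framed}
\begin{assumption}\label{a:1}\leavevmode
\begin{enumerate}
\item[(i)] $f:\R^n\to\R$ is convex and differentiable, and $\nabla f$ is
$L_f$-Lipschitz.
\item[(ii)] Each $g_i:\R^{m_i}\to(-\infty,+\infty]$ is proper, lsc and convex.
\item[(iii)] $\lambda:=\lambda_{\min}(\A^T\A)>0$.
\item[(iv)] Problem \eqref{P} has a nonempty solution set $X^*$.
\end{enumerate}
\end{assumption}
\end{framed}

The Lagrangian of \eqref{P} is $K(x,y)=f(x)+\ip{x}{\A y}-g^*(y)$. Its saddle
points are the pairs $\hu=(\hx,\hy)$ with
\begin{equation}\label{e:kkt}
 \nabla f(\hx)+\A\hy=0,\qquad \A^T\hx\in\partial g^*(\hy).
\end{equation}
Saddle points exist, and their first components are exactly the points of $X^*$.
Indeed, $\partial g^*=(\partial g)^{-1}$, and the objective of \eqref{P} has
subdifferential $\nabla f(x)+\A\,\partial g(\A^Tx)$ whenever the range of $\A^T$
meets the relative interior of the domain of $g$
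\cite[Theorems~23.5, 23.8, 23.9]{R}. By (iii), that range is all of $\R^m$.

For $\hx\in X^*$ define the nonnegative convex function
\[
 D(z):=f(\hx+z)-f(\hx)-\ip{\nabla f(\hx)}{z}.
\]
Integrating the Lipschitz bound along the segment from $\hx$ to $\hx+z$ gives
\begin{equation}\label{e:upper}
 D(z)\le\tfrac{L_f}{2}\|z\|^2 .
\end{equation}
The second assumption of \cite{LS} is a local bound in the other direction.

\begin{framed}
\begin{assumption}[pointwise quadratic supportability]\label{a:2}
For each $\hx\in X^*$ there are $r,\mu_0>0$ such that
$D(z)\ge\frac{\mu_0}{2}\|z\|^2$ whenever $\|z\|\le r$.
\end{assumption}
\end{framed}

Convexity carries this bound to any ball, as observed with a different constant
in \cite[Proposition~2.1]{LS}.

\begin{proposition}\label{p:ball}
Let $R\ge0$ and $t=r/\max\{r,R\}$. Then $D(z)\ge\frac{t\mu_0}{2}\|z\|^2$ for
$\|z\|\le R$.
\end{proposition}
\begin{proof}
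Since $D(0)=0$, $0<t\le1$ and $\|tz\|\le r$, we have
$tD(z)\ge D(tz)\ge\frac{\mu_0}{2}t^2\|z\|^2$.
\end{proof}

\subsection{The Algorithm}

\begin{framed}
\noindent{\bf PAPC.} Choose $u^0=(x^0,y^0)\in\R^n\times\R^m$ and $\tau,\sigma>0$
with
\begin{equation}\label{e:steps}
 \tau L_f<1,\qquad \tau\sigma\|\A^T\A\|\le1 .
\end{equation}
For $k=1,2,\dots$ compute $u^k=(x^k,y^k)$ from
\begin{subequations}
\begin{align}
 p^k&=x^{k-1}-\tau\bigl(\nabla f(x^{k-1})+\A y^{k-1}\bigr),\label{e:p}\\
 y^k&=\prox_\sigma^{g^*}\bigl(y^{k-1}+\sigma\A^Tp^k\bigr),\label{e:y}\\
 x^k&=x^{k-1}-\tau\bigl(\nabla f(x^{k-1})+\A y^{k}\bigr).\label{e:x}
\end{align}
\end{subequations}
\end{framed}

As in \cite{LS}, errors are measured by
\[
 \|(x,y)\|_H^2:=\tau^{-1}\|x\|^2+\|y\|_G^2,\qquad G:=\sigma^{-1}I-\tau\A^T\A .
\]
By \eqref{e:steps}, the eigenvalues of the symmetric matrix $\sigma G$ lie in
$[0,1-\tau\sigma\lambda]$. Hence $\|\cdot\|_H$ is a seminorm, and
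\begin{equation}\label{e:G}
 \sigma\|Gy\|^2\le(1-\tau\sigma\lambda)\|y\|_G^2\qquad\text{for all }y\in\R^m.
\end{equation}

\section{Convergence of the iterates}\label{s:conv}

Let Assumption~\ref{a:1} hold, and fix a saddle point $\hu$ and an index $k\ge1$.
Denote the errors before and after step $k$ by
\[
 (\xi,\eta):=u^{k-1}-\hu,\qquad(\xi_+,\eta_+):=u^k-\hu,
\]
and let $w:=\xi-\tau\nabla D(\xi)$ be a gradient step for $D$. By \eqref{e:kkt}
we have $\nabla D(\xi)=\nabla f(x^{k-1})+\A\hy$, so \eqref{e:p} and \eqref{e:x}
read
\begin{equation}\label{e:err}
 p^k-\hx=w-\tau\A\eta,\qquad \xi_+=w-\tau\A\eta_+ .
\end{equation}
The first lemma separates the primal and dual errors.

\begin{lemma}\label{l:split}
$\|u^k-\hu\|_H^2\le\tau^{-1}\|w\|^2+\sigma\|G\eta\|^2$.
\end{lemma}
\begin{proof}
By \eqref{e:y} and \eqref{e:kkt}, the vectors $\A^Tp^k+\sigma^{-1}(y^{k-1}-y^k)$
and $\A^T\hx$ are subgradients of $g^*$ at $y^k$ and $\hy$. Computing their
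difference from \eqref{e:err} and using monotonicity, we get
\begin{equation}\label{e:mono}
 0\le\ip{\A^Tw+G\eta-\sigma^{-1}\eta_+}{\eta_+}.
\end{equation}
Now expand the error, add twice \eqref{e:mono}, and complete the square:
\begin{align*}
 \|u^k-\hu\|_H^2
 &=\tau^{-1}\|w-\tau\A\eta_+\|^2+\sigma^{-1}\|\eta_+\|^2-\tau\|\A\eta_+\|^2\\
 &=\tau^{-1}\|w\|^2-2\ip{\A^Tw}{\eta_+}+\sigma^{-1}\|\eta_+\|^2\\
 &\le\tau^{-1}\|w\|^2+2\ip{G\eta}{\eta_+}-\sigma^{-1}\|\eta_+\|^2\\
 &=\tau^{-1}\|w\|^2+\sigma\|G\eta\|^2-\sigma^{-1}\|\eta_+-\sigma G\eta\|^2 .
 \qedhere
\end{align*}
\end{proof}

For comparison, the approach of \cite{CHZ13,CR} (see also
\cite[Remark~3.1]{CHZ16}) amounts in our notation to
\[
 \|u^k-\hu\|_H^2+\tau\|\A\eta_+\|^2\le\tau^{-1}\|w\|^2+\|\eta\|_G^2 .
\]
In terms of $\|\cdot\|_H$, this gains a multiple of the \emph{new} dual error,
whereas the gradient step gains a multiple of the \emph{old} primal error. A
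further estimate is then needed to relate the two iterates. In
Lemma~\ref{l:split} both gains concern the old iterate.

The second lemma is known. It is the one-step estimate behind
\cite[Theorem~2.1]{GTD}, where Goujaud, Taylor and Dieuleveut show that convexity
and a bound of the form \eqref{e:upper} suffice for it.

\begin{lemma}\label{l:grad}
$\|w\|^2\le\|\xi\|^2-2\tau D(\xi)$.
\end{lemma}
\begin{proof}
Put $v=\tau\nabla D(\xi)$, so that $w=\xi-v$. Convexity, \eqref{e:upper} and
$\tau L_f<1$ give
\[
 2\tau D(\xi)+2\ip{v}{v-\xi}\le2\tau D(v)\le\|v\|^2 .
\]
Thus $\|v\|^2-2\ip{v}{\xi}\le-2\tau D(\xi)$. Add $\|\xi\|^2$ to both sides.
\end{proof}

\subsection{Main Results: Q-Linear and R-Linear Rates}

The bound by $1/(1+\delta)$ in the following theorem is \cite[Theorem~3.1]{LS}.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold, let $\hu$ be any saddle point of
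$K$, and let $\{u^k\}$ be generated by PAPC. Put
$R=\sqrt\tau\,\|u^0-\hu\|_H$.
\begin{enumerate}
\item[(i)] All $x^k$ lie within distance $R$ of $\hx$, and there is $\mu>0$, for
instance $\mu=\mu_0r/\max\{r,R\}$, such that
\begin{equation}\label{e:mu}
 D(x^k-\hx)\ge\tfrac\mu2\|x^k-\hx\|^2\qquad\text{for all }k\ge0 .
\end{equation}
\item[(ii)] For any $\mu>0$ satisfying \eqref{e:mu} and any $\alpha>1$, set
\[
 \theta=\min\{\tau\sigma\lambda,\ \tau\mu\},\qquad
 \delta=\min\left\{\frac{(\alpha-1)(1-\tau L_f)}{\alpha}\,\tau\sigma\lambda,\ \
 \frac{\sigma\lambda}{\alpha\tau L_f^2+\sigma\lambda}\,\tau\mu\right\}.
\]
Then $0<\delta\le\theta\le1$, and for all $k\ge1$
\begin{equation}\label{e:rate}
 \|u^k-\hu\|_H^2\le(1-\theta)\|u^{k-1}-\hu\|_H^2
 \le\frac1{1+\delta}\|u^{k-1}-\hu\|_H^2 .
\end{equation}
Thus $\|u^k-\hu\|_H\to0$ Q-linearly.
\end{enumerate}
\end{theorem}
\begin{proof}
Inserting Lemma~\ref{l:grad} and \eqref{e:G} into Lemma~\ref{l:split} gives
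\begin{equation}\label{e:one}
 \|u^k-\hu\|_H^2\le\tau^{-1}\|\xi\|^2-2D(\xi)+(1-\tau\sigma\lambda)\|\eta\|_G^2 .
\end{equation}
As $D\ge0$, the sequence $\|u^k-\hu\|_H$ is nonincreasing. So $\|x^k-\hx\|\le R$
for all $k\geq 0$, and Proposition~\ref{p:ball} gives (i).

By \eqref{e:mu}, the right side of \eqref{e:one} is at most
$(1-\tau\mu)\tau^{-1}\|\xi\|^2+(1-\tau\sigma\lambda)\|\eta\|_G^2$, which gives the
first inequality in \eqref{e:rate}. Both fractions in the definition of $\delta$
lie in $(0,1]$, so $0<\delta\le\theta\le\tau\sigma\lambda\le1$. Hence
$1-\theta\le1-\delta<1/(1+\delta)$.
\end{proof}

The matrix $G$ is singular when $\tau\sigma\|\A^T\A\|=1$. Even then both
sequences converge in the Euclidean norm, which yields the uniqueness and
R-linear convergence stated in \cite[Corollaries~3.1 and~3.2]{LS}.

\begin{corollary}[R-linear rate and uniqueness]\label{c:R}
In the setting of Theorem~\ref{t:main}, let $c=\sqrt{1-\theta}$. For all $k\ge1$,
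\[
 \|x^k-\hx\|\le Rc^k,\qquad \|y^k-\hy\|\le\frac{2R}{\tau\sqrt\lambda}\,c^{k-1}.
\]
Moreover, $K$ has exactly one saddle point and \eqref{P} has exactly one solution.
\end{corollary}
\begin{proof}
Iterating \eqref{e:rate} gives the first bound. By \eqref{e:err} and
Lemma~\ref{l:grad},
$\tau\sqrt\lambda\,\|\eta_+\|\le\|\tau\A\eta_+\|=\|w-\xi_+\|\le\|\xi\|+\|\xi_+\|$,
which gives the second. Every saddle point is therefore the limit of the same
sequence $\{u^k\}$.
\end{proof}

Global Lipschitz continuity can be dropped if the step sizes may depend on the
starting point.

\begin{corollary}[Lipschitz gradients on bounded sets]\label{c:local}
In Assumption~\ref{a:1}(i), require $\nabla f$ to be Lipschitz only on bounded
sets. Given $u^0$ and a saddle point $\hu$, let $L_f$ be a Lipschitz constant of
$\nabla f$ on the closed ball of radius $\rho=\|u^0-\hu\|$ about $\hx$. If
\eqref{e:steps} holds and $\tau\le\sigma$, then Theorem~\ref{t:main} and the
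bounds of Corollary~\ref{c:R} hold for $\hu$.
\end{corollary}
\begin{proof}
Since $\tau G\preceq I$, we have $R\le\rho$. Lipschitz continuity was used only to
apply \eqref{e:upper} at the point $v$ in Lemma~\ref{l:grad}. Suppose inductively
that $\|u^{k-1}-\hu\|_H\le\|u^0-\hu\|_H$. Then $\|\xi\|\le\rho$ and
$\|v\|\le\tau L_f\|\xi\|\le\rho$, so \eqref{e:upper} is valid at $v$. Hence
Lemma~\ref{l:grad} and \eqref{e:one} hold at step $k$, which closes the induction.
The rest of the argument is unchanged.
\end{proof}

To see the role of the parameters, put $\kappa_f=L_f/\mu$ and
$\kappa_\A=\|\A^T\A\|/\lambda$ in Theorem~\ref{t:main}. With $\tau=1/(2L_f)$ and
the largest admissible $\sigma$ we have $1/\theta=\max\{2\kappa_f,\kappa_\A\}$.
Since $c\le e^{-\theta/2}$, the accuracy $\|x^k-\hx\|\le\varepsilon<R$ is reached
once $k\ge2\max\{2\kappa_f,\kappa_\A\}\log(R/\varepsilon)$.

\section{Examples}\label{s:examples}

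We close with two problems on which the iteration can be followed by hand.

\begin{example}[the factor is attained]
Let $f=\frac12\|\cdot\|^2$, let $g$ be the indicator function of $\{0\}$, and let
$\A$ be injective. Then $g^*=0$ and $\hu=0$, and we may take $\mu=1$. Start from
$x^0=0$ and an eigenvector $y^0$ of $\A^T\A$ for the eigenvalue $\lambda$. Then
$y^1=(1-\tau\sigma\lambda)y^0$ and $x^1=-\tau\A y^1$, so
\[
 \|u^1\|_H^2=\sigma^{-1}\|y^1\|^2=(1-\tau\sigma\lambda)\|u^0\|_H^2 .
\]
If $\sigma\lambda\le1$, the first inequality in \eqref{e:rate} is thus an equality
for $k=1$.
\end{example}

\begin{example}[injective blocks are not enough]
Let $n=1$, $\ell=2$, $A_1=A_2=1$, $f(x)=\frac12x^2$ and
$g_i(s)=\frac34|s|^{4/3}$, so that $g_i^*(s)=\frac14s^4$. Each block is injective,
and all our assumptions hold except that $\lambda=0$. Conditions \eqref{e:kkt}
read $\hx+\hy_1+\hy_2=0$ and $\hx=\hy_1^3=\hy_2^3$, so the only saddle point is
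$0$. From $x^0=0$ and $y^0=(1,-1)$, PAPC with any step sizes produces
\[
 p^k=x^k=0,\qquad y^k=(t_k,-t_k),\qquad t_k+\sigma t_k^3=t_{k-1},\quad t_0=1 .
\]
The $t_k$ are positive and decreasing, and their limit solves $t^3=0$. Hence
\[
 \frac{\|u^k\|_H}{\|u^{k-1}\|_H}=\frac{t_k}{t_{k-1}}=\frac1{1+\sigma t_k^2}\to1,
\]
and $\|u^k\|_H$ tends to zero neither Q-linearly nor R-linearly.
\end{example}

\end{document}
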